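# MINIMAX EXPONENTS FOR THE AVERAGE ENDPOINT OF A DISTRIBUTION WITH AN UNKNOWN TREND

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that observations fall short of an unknown $s$-Hölder frontier in $d$ covariates by i.i.d. errors, independent of the covariates. Near zero the error density is $c\alpha y^{\alpha-1}\{1+O(y^b)\}$, with a sufficiently smooth remainder. We study estimation of the average height of the frontier and of the mean error. For all $\alpha,b,s>0$ and $d\ge1$ we determine both minimax rates up to a factor $n^{\epsilon}$, with $\epsilon>0$ arbitrary. The design is random, with an unknown bounded density whose support is thick but may have gaps. The estimator uses $s$, $b$ and a compact range for $\alpha$, but not $\alpha$, $c$ or the error law. For rough frontiers it recovers the Laplace transform of the errors from the modulus of that transform, which is estimated from pairs of nearby observations. As a consequence we find, apart from a borderline case, exactly when the mean error can be estimated at the rate $n^{-1/2}$.

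**Key words and phrases:** Endpoint, frontier, irregular case, mean inefficiency, minimax rate, phase retrieval.

## 1. Introduction

Let $(T_1,X_1),\dots,(T_n,X_n)$ be independent and identically distributed, with

$$X_i=\theta(T_i)-Z_i,\qquad P(Z_i\le y)=cy^\alpha\{1+O(y^b)\}\quad\text{as }y\downarrow0. \tag{1.1}$$

Here $T_i\in[0,1]^d$, and the error $Z_i>0$ is independent of $T_i$. Thus $\theta(t)$ is the right endpoint of the response at $t$, and $\alpha$ is its exponent.

A constant $\theta$ gives the endpoint problem of Hall (1982). Wang, Peng, Qi and Xu (2019) constructed a penalized likelihood estimator for that problem which works for every unknown $\alpha>0$. Its rate is $n^{-1/\alpha}$ in the irregular case $\alpha<2$. In the regular case $\alpha>2$, balancing bias and variance leads to $n^{-(1+b)/(\alpha+2b)}$. Their application pools seventeen years of sprint times under one endpoint, and their method is motivated by the downward bias of the sample maximum. It is natural to ask how much of that bias can be removed when the endpoint moves.

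We consider the average endpoint and the mean error,

$$\vartheta=\frac1n\sum_{i=1}^n\theta(T_i),\qquad \mu=E Z_1 .$$

If (1.1) is written as a mean regression, $\mu$ is the right endpoint of the centered error distribution. In production analysis it is the mean inefficiency. Bias is the main obstacle for both quantities, because averaging an estimated frontier does not reduce it.

Estimation of the function $\theta$ in the irregular case is well understood; see Hall and Van Keilegom (2009), Jirak, Meister and Reiß (2014), and Drees, Neumeyer and Selk (2019). For $\alpha=d=1$, integrals of an $s$-Hölder boundary can be estimated at the rate $n^{-(s+1/2)/(s+1)}$, which is faster than the pointwise rate; see Korostelev and Tsybakov (1993), Gayraud (1997), and Reiß and Selk (2017). The last paper is the closest to ours. In the regression model it takes $\alpha=b=d=1$ and a known $c$, and obtains this rate for exponential errors, or for general errors if $1/2<s\le1$. Hall and Van Keilegom (2009, Section 1) discuss $\mu$ and argue informally that it cannot be estimated faster than $n^{-2/5}$ when $\alpha=d=1$ and $s=2$. In a related model with shape constraints, Kneip, Simar and Wilson (2015) show how bias obstructs root-$n$ inference on mean efficiency as the dimension grows. We know of no published minimax theory for $\vartheta$ or $\mu$ with a general exponent and an unknown error law.

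Under conditions (C1)–(C3) below, we find the exponent of the minimax rate for every $(\alpha,b,s,d)$. The hard case is a rough frontier. The relevant part of the error law then lies closer to the endpoint than the accuracy to which $\theta$ can be estimated. Differences between nearby observations reach that scale, but they are symmetric, and so they appear to carry no information on location. They estimate only the modulus of the Laplace transform of $Z$. However, one-sidedness and the power law make this transform analytic and free of zeros in a half-plane, where the modulus determines it. We turn this fact into an estimator, and prove that no other use of the data improves the exponent.

Several ingredients come from elsewhere. Exponential moments of high order were used for a constant endpoint by Girard, Guillou and Stupfler (2012). Recovering phase from modulus is the classical dispersion relation (Toll (1956)). Delaigle, Hall and Meister (2008) used differences of replicates to estimate symmetric error laws. Close pairs of design points are used in variance estimation by Robins et al. (2008) and Shen et al. (2020), and are combined with a coarser polynomial fit by Dobriban et al. (2026) and Aronow and Lopatto (2026).

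Section 2 gives the estimator and the theorems. Section 3 compares the rates with earlier ones and lists the limitations. Section 4 contains the proofs.

## 2. Methodologies and Main Results

Fix $d\ge1$, $s>0$, $b>0$ and $A>1$. For an integer $J$, let $\mathcal P_J(\alpha)$ be the set of models (1.1) that satisfy the following conditions.

**(C1)** The function $\theta$ lies in the ball of radius $A$ of the Hölder class of order $s$ on $[0,1]^d$, defined with $\lceil s\rceil-1$ derivatives.

**(C2)** The law $G$ of $T_1$ has a density bounded by $A$. Also $G\{t':|t'-t|_\infty\le x\}\ge x^d/A$ for all $t$ in its support and $0<x\le1$.

**(C3)** The error has a density $f$ on $(0,\infty)$, and $EZ_1^4\le A$. For $0<y\le1$,
$$f(y)=c\alpha y^{\alpha-1}\{1+r(y)\},\qquad A^{-1}\le c\le A,\qquad |r^{(j)}(y)|\le Ay^{b-j}\quad(0\le j\le J).$$

For large $A$, condition (C2) covers every design density bounded above and away from zero on the cube. Condition (C3) covers gamma errors with $b=1$ and Weibull errors with $b=\alpha$.

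Write $\kappa=d/s$, $\bar\alpha=\alpha\wedge2$, $\bar s=s\wedge1$, and

$$\kappa_*=2b+2(\alpha-2)_+,\qquad \nu=2\alpha+(2\alpha-1)_++d/\bar s .$$

The minimax exponent will be $\beta=\min(\beta_0,\beta_1,\beta_2)$, where

$$\beta_0=\begin{cases}1/\alpha,&\alpha\le2,\\[1mm] \dfrac{1+b}{\alpha+2b},&\alpha>2,\end{cases}\qquad
\beta_1=\frac{1+\kappa/2}{\bar\alpha+\kappa},\qquad
\beta_2=\frac{1+b}{\bar\alpha+\kappa}\Big\{1+\frac{(\kappa-\kappa_*)_+}{\nu+2b}\Big\}. \tag{2.1}$$

The first exponent belongs to a constant endpoint. The second reflects fluctuations of the frontier that are too small to be seen. The third is the cost of learning the error law in their presence. Define

$$D_0=n^{-1/(\bar\alpha+\kappa)},\qquad D_*=n^{-\beta_2/(1+b)}\le D_0,\qquad N(D)=n^2D_0^{2\alpha+\kappa}(D/D_0)^\nu .$$

We will see that $D_0$ is the accuracy of a pilot estimator, and that $N(D)$ acts as the effective number of pairs at scale $D$. Direct calculation gives

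$$nD_0^{\alpha+\kappa}\le1,\qquad D_*^{2b}N(D_*)\le1. \tag{2.2}$$

The first relation is an equality if $\alpha\le2$, and the second if $\kappa\ge\kappa_*$.

### 2.1. Estimating $\vartheta$ with known $\alpha$

The construction uses a small constant $\tau>0$ and a large integer $M$. If any step is undefined, the estimate is set to zero.

Split the sample into two halves. We use the first half for a pilot and estimate $\vartheta_2=\operatorname{av}\theta(T_i)$, where $\operatorname{av}$ is the average over the second half. Exchanging the halves and combining the two results, with weights proportional to their sizes, gives $\hat\vartheta$.

**The pilot.** Partition $[0,1]^d$ into cubes of side $h=1/\lceil D_0^{-1/s}\rceil$, called blocks. For each block, use the observations of the first half in the concentric cube of side $3h$, and polynomials $Q$ of degree less than $s$.

- If $\alpha\le2$, minimize $\sum Q(T_i)$ subject to $Q(T_i)\ge X_i$, and set $\tilde\theta=Q$ on the block. This is the envelope estimator of Jirak, Meister and Reiß (2014).
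- If $\alpha>2$, fit $Q$ to the values $e^{X_i}$ by least squares and set $\tilde\theta=\log Q$. This estimates $\theta$ up to an additive constant.

On the second half put
$$R_i=\tilde\theta(T_i)-X_i,\qquad S(p)=\operatorname{av}e^{-pR_i}.$$
Let $L(p)=Ee^{-pZ_1}$. Given the pilot and the design, $S(p)$ has mean $L(p)\operatorname{av}e^{-p(\tilde\theta-\theta)(T_i)}$. The logarithm of the second factor is nearly a polynomial in $p$. Its linear coefficient is minus the average error of the pilot.

To extract this coefficient, choose weights $w_2,\dots,w_{M+3}$ such that

$$\sum_zw_zz=1,\qquad \sum_zw_zg(z)=0\quad\text{for }g(z)=1,z^2,\dots,z^M,\log z. \tag{2.3}$$

They exist because, by Rolle's theorem, a nontrivial combination of $1,z,\dots,z^M,\log z$ has at most $M+1$ positive zeros.

**The case $\kappa\le\kappa_*$.** Let $D=D_0$ if $\alpha\le2$, and $D=D_0\vee n^{-1/(\alpha+2b)}$ otherwise. With $p=n^{-2\tau}/D$, set

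$$\hat\vartheta_2=\operatorname{av}\tilde\theta(T_i)+p^{-1}\sum_zw_z\log S(zp). \tag{2.4}$$

**The case $\kappa>\kappa_*$.** Here we estimate $L$ instead of approximating it by a power. Let $\sigma=n^{-2\tau}/D_0$ and $\Omega_l=2^l\sigma$ for $0\le l\le l_*$, where $l_*$ is the last index with $\Omega_l\le1/D_*$.

At level $l$, divide each block into $\lceil2^{l/\bar s}\rceil^d$ congruent cubes, called cells. Let $\mathcal E_l$ be the set of ordered pairs of distinct observations of the second half that share a cell. Take a smooth, even, compactly supported kernel $\phi$ with integral one and vanishing moments of orders $1,\dots,M$. Put

$$U_l(\omega)=\frac1{|\mathcal E_l|}\sum_{(i,j)\in\mathcal E_l}e^{-\sigma(R_i+R_j)}\cos\{\omega(R_i-R_j)\},\qquad
V_l(\omega)=\int U_l(\omega+n^{-\tau}\Omega_lx)\phi(x)\,dx .$$

Up to a smooth factor caused by the pilot, $V_l(\omega)$ estimates $|L(\sigma+\mathrm i\omega)|^2$ at frequencies of order $\Omega_l$.

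The modulus is converted into values on the real axis by the Poisson kernel
$$\Pi_q(d\omega)=\frac{2q\,d\omega}{\pi(q^2+\omega^2)},\qquad\omega\ge0 .$$
Let $\Pi_{q,l}$ be its restriction to $[0,\Omega_l]$, plus signed point masses at $\Omega_l,2\Omega_l,\dots,(M+2)\Omega_l$. The masses are determined by two requirements (see Lemma 2):

- $\Pi_{q,l}$ and $\Pi_q$ give the same integrals to $1$ and to $\log(\sigma^2+\omega^2)$;
- $\Pi_{q,l}$ gives integral zero to $\omega^2,\omega^4,\dots,\omega^{2M}$.

With $\Pi_{q,-1}=0$, define

$$\hat\Lambda_q=\sum_{l=0}^{l_*}\int\log V_l\;d(\Pi_{q,l}-\Pi_{q,l-1}),$$

$$\hat\vartheta_2=\operatorname{av}\tilde\theta(T_i)+\sigma^{-1}\sum_zw_z\Big\{\log S(z\sigma)-\tfrac12\hat\Lambda_{(z-1)\sigma}\Big\}. \tag{2.5}$$

### 2.2. Estimating $\vartheta$ and $\mu$ with unknown $\alpha$

The exponent enters Section 2.1 only through the tuning. Suppose that $\alpha\in[\alpha_-,\alpha_+]\subset(0,\infty)$. Compute the envelope pilot with $D_0$ replaced by $D_+=n^{-1/(\alpha_++\kappa)}$, and evaluate $\log_2\{S(p)/S(2p)\}$ at $p=D_+^{-1/2}$. Round the result to a grid on $[\alpha_-,\alpha_+]$ with spacing of order $1/\log n$, and use the rounded value in place of $\alpha$.

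From now on $\hat\vartheta$ denotes the resulting estimator, and $\hat\mu=\hat\vartheta-n^{-1}\sum_iX_i$.

**Theorem 1.** *For every $\epsilon>0$ there are $\tau$, $M$ and $J$, depending only on $\epsilon,d,s,b,\alpha_-,\alpha_+$, such that*
$$P\big(|\hat\vartheta-\vartheta|>n^{-\beta+\epsilon}\big)\to0,\qquad P\big(|\hat\mu-\mu|>n^{-(\beta\wedge1/2)+\epsilon}\big)\to0,$$
*uniformly over $\alpha\in[\alpha_-,\alpha_+]$ and $\mathcal P_J(\alpha)$.*

**Corollary 1.** *Let $\hat v$ be the sample variance of the residuals $R_i$ of the second half. If $\beta>1/2$ and $\epsilon<\beta-1/2$ in Theorem 1, then, uniformly over $\mathcal P_J(\alpha)$,*
$$\sqrt n(\hat\mu-\mu)=\frac1{\sqrt n}\sum_{i=1}^n(Z_i-\mu)+o_p(1),\qquad \sqrt{n/\hat v}\,(\hat\mu-\mu)\xrightarrow{d}N(0,1).$$

Thus, when $\beta>1/2$, one can form the usual confidence interval for $\mu$ as if the errors had been observed.

### 2.3. Optimality of the exponent

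**Theorem 2.** *Let $\alpha>0$, and let $A$ exceed a constant depending on $\alpha$ and $d$. For every $J$ and $\epsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_{\check\vartheta}\sup_{\mathcal P_J(\alpha)}P\big(|\check\vartheta-\vartheta|>n^{-\beta-\epsilon}\big)\ge\frac12,$$
$$\liminf_{n\to\infty}\ \inf_{\check\mu}\sup_{\mathcal P_J(\alpha)}P\big(|\check\mu-\mu|>n^{-(\beta\wedge1/2)-\epsilon}\big)\ge\frac12 .$$
*The infima are over all estimators, which may use $\alpha$, $c$ and $G$.*

**Remark 1.** **(a)** Ignorance of $\alpha$ and $c$ has no effect on the minimax exponent.

**(b)** For $\alpha>2$, we have $\beta=\beta_0$ exactly when $d/s\le2b+\alpha-2$. In this range the trend does not change the exponent. For $\alpha<2$ we always have $\beta<\beta_0$.

**(c)** Over these classes, root-$n$ estimation of $\mu$ is possible if $\alpha<2$, $\beta_2>1/2$ and $J$ is large. It is impossible if $\alpha>2$ or $\beta_2<1/2$.

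## 3. Comparisons and Further Discussions

Take $\alpha=b=1$, so that the error density jumps at zero. For $d=1$ and $s\ge1/2$, formula (2.1) gives the exponent $(s+1/2)/(s+1)$ of Reiß and Selk (2017). For $s<1/2$ and general errors, their bias bound, derived for an equidistant design, gives the exponent $2s/(s+1)$. In our setting the optimal value for $s<1/2$ is

$$\beta=\frac{2s}{s+1}\cdot\frac{2+3s}{1+5s}.$$

It lies strictly between $2s/(s+1)$ and $(s+1/2)/(s+1)$. Hence the threshold $s=1/2$ is intrinsic over our class.

Table 1 gives values in higher dimensions. Root-$n$ inference on $\mu$ is available for Lipschitz frontiers exactly when $d\le3$. For $s=2$ it is available when $d\le6$ and impossible when $d\ge8$. In particular, the barrier $n^{-2/5}$ mentioned in Section 1 is absent under (C1)–(C3).

Table 1. The exponent $\beta$ for $\alpha=b=1$. The pointwise exponent $s/(s+d)$ is in parentheses.

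| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=6$ | $d=8$ |
|---|---|---|---|---|---|---|
| $s=1$ | 3/4 (1/2) | 2/3 (1/3) | 9/16 (1/4) | 22/45 (1/5) | 30/77 (1/7) | 38/117 (1/9) |
| $s=2$ | 5/6 (2/3) | 3/4 (1/2) | 7/10 (2/5) | 2/3 (1/3) | 6/11 (1/4) | 6/13 (1/5) |

The results have the following limits.

- Factors smaller than every power of $n$ are not determined, so root-$n$ estimability at $\beta=1/2$ is left open.
- The tuning uses $s$ and $b$.
- The lower bound uses designs whose support has gaps, as (C2) allows. We do not claim that $\beta$ is optimal for each fixed design.
- The construction is meant to establish rates. Its constants grow with $M$, and we make no claim about small samples.

## 4. Proofs of Theorems 1 and 2

### 4.1. Some notation and lemmas

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on all fixed parameters, including $\tau$ and $M$. The constant $C$ in a factor $n^{C\tau}$ depends on neither $\tau$ nor $M$. We choose $\tau$ small and then $M$ large. For Theorem 1 we take $J>\alpha_++b+M$, and all bounds are uniform over the model.

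Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/2]$ and to zero on $[1,\infty)$. Let
$$L_0(p)=E\{\zeta(Z_1)e^{-pZ_1}\},\qquad \ell(\omega)=\log|L_0(\sigma+\mathrm i\omega)|^2.$$

**Lemma 1.** *For $\operatorname{Re}p\ge1$ and $0\le j\le M$,*
$$L_0(p)=c\Gamma(\alpha+1)p^{-\alpha}\{1+O(|p|^{-b})\},$$
$$|L_0^{(j)}(p)|\lesssim|p|^{-\alpha-j},\qquad |(L-L_0)^{(j)}(p)|\lesssim e^{-\operatorname{Re}p/4}.$$
*For large $\sigma$ and every $q>0$,*
$$2\log L_0(\sigma+q)=\int\ell\,d\Pi_q. \tag{4.1}$$

*Proof.* Suppose that $g$ is $J$ times differentiable on $(0,\infty)$, vanishes beyond one, and satisfies $|g^{(j)}(y)|\lesssim y^{a-1-j}$ for $j\le J$, where $0<a<J$. Split $g$ with the cutoff $\zeta(|p|y)$. Bound the first part directly and integrate the second by parts $J$ times. This gives $|\int e^{-py}g(y)dy|\lesssim|p|^{-a}$.

Apply this bound to $y^jf\zeta$ and to $y^{\alpha-1}r\zeta$. The transform of $y^{\alpha-1}(1-\zeta)$ is $O(|p|^{-J})$, again by integration by parts. The first two claims follow. The third holds because $1-\zeta$ vanishes below $1/2$.

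For large $\sigma$, the function $\log[p^\alpha L_0(p)/\{c\Gamma(\alpha+1)\}]$ is therefore bounded and analytic on $\operatorname{Re}p\ge\sigma$. Its real part is the Poisson integral of its boundary values. Since also $\int\log|\sigma+\mathrm i\omega|\,\Pi_q(d\omega)=\log(\sigma+q)$, we obtain (4.1). $\square$

Let $I_0=[0,(M+2)\sigma]$, and $I_l=[\Omega_l/2,(M+2)\Omega_l]$ for $l\ge1$.

**Lemma 2.** *For $\sigma\le q\le(M+2)\sigma$, the measures $\Pi_{q,l}$ are well defined. The difference $\Pi_{q,l}-\Pi_{q,l-1}$ is supported in $I_l$ and has total variation $O(\sigma/\Omega_l)$. Moreover,*
$$\int\ell\,d\Pi_{q,l}=2\log L_0(\sigma+q)+O(\sigma\Omega_l^{-1-b}).$$

*Proof.* Write $\Omega=\Omega_l$, and let $a_j$ be the mass at $j\Omega$. The requirements are
$$\sum_ja_j=\Pi_q(\Omega,\infty),\qquad \sum_ja_j\log\Big(\frac{\sigma^2}{\Omega^2}+j^2\Big)=\int_\Omega^\infty\log\frac{\sigma^2+\omega^2}{\Omega^2}\,d\Pi_q,$$
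$$\sum_ja_jj^{2k}=-\int_0^\Omega(\omega/\Omega)^{2k}d\Pi_q\qquad(1\le k\le M).$$
Every right side is $O(q/\Omega)$. By the Rolle argument used for (2.3), the matrix is invertible for each value of $\sigma^2/\Omega^2$ in $[0,1]$. Its inverse is bounded by compactness, so $|a_j|\lesssim\sigma/\Omega$. This proves the claims on the differences.

On $[\Omega,\infty)$, Lemma 1 shows that $\ell$ is a combination of $1$ and $\log(\sigma^2+\omega^2)$, plus $O(\Omega^{-b})$. The measure $\Pi_{q,l}-\Pi_q$ is supported there, annihilates these two functions, and has total variation $O(\sigma/\Omega)$. Now use (4.1). $\square$

**Lemma 3.** *Let $\Delta=\tilde\theta-\theta$ for the envelope pilot, and $\Delta=\tilde\theta-\theta-\log L(1)$ for the least squares pilot. With probability tending to one,*
$$|\Delta(t)|\le n^\tau D_0,\qquad|\Delta(t)-\Delta(t')|\le n^\tau D_0(|t-t'|_\infty/h)^{\bar s} \tag{4.2}$$
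*whenever $t,t'$ lie in a common block that meets the support of $G$.*

*Proof.* The exceptional events below have probability smaller than every power of $n$, so we may treat one block. By (C2), its enlarged cube contains a number of pilot points of order $nh^d\asymp D_0^{-\bar\alpha}$. After rescaling the cube, their density is bounded.

Let $\|Q\|$ be the supremum norm on this cube. By compactness, the rescaled volume of $\{|Q|\le x\|Q\|\}$ tends to zero with $x$, uniformly over nonzero polynomials of degree less than $s$. Hoeffding's inequality on a finite net then shows that the empirical $L^1$ and $L^2$ norms of all such polynomials are comparable to $\|Q\|$.

For the envelope pilot, choose a polynomial $Q_0$ with $\theta\le Q_0\le\theta+O(h^s)$ by shifting a Taylor polynomial. It is feasible. Hence $Q=\tilde\theta-Q_0$ has nonpositive empirical mean. By the norm comparison, $Q\le-c_1\|Q\|$ at a fraction at least $c_1$ of the points, for some constant $c_1>0$.

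Approximate $Q/\|Q\|$ within $c_1/4$ by an element $Q'$ of a fixed finite net. The set $\{i:Q'(T_i)\le-3c_1/4\}$ contains these points, and on it feasibility gives $Z_i\ge c_1\|Q\|/2-O(h^s)$. There are boundedly many such sets, and they depend only on the design. Each one that holds a fraction $c_1$ of the points contains an error below $n^{\tau/2}D_0$, except with probability $\exp(-c_2n^{\alpha\tau/2})$. Thus $\|Q\|\lesssim n^{\tau/2}D_0$. The argument bounds every feasible polynomial that does as well as $Q_0$, so the minimum exists.

For the other pilot, the responses $e^{X_i}$ are bounded. Their regression function $L(1)e^\theta$ is Hölder and bounded away from zero. The norm comparison and Hoeffding's inequality put the fit within $O(D_0\log n)$ of its Taylor polynomial.

This proves the first bound in (4.2). For $s\le1$ the pilot is constant on blocks, and the second bound follows from (C1). For $s>1$ use $\|\nabla Q\|\lesssim\|Q\|/h$ and the bound $O(h^{s-1})$ on the gradient of the Taylor remainder. $\square$

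Adding a constant to the pilot changes neither (2.4) nor (2.5). We may therefore take $R_i=Z_i+\Delta_i$, where $\Delta_i=\Delta(T_i)$. Until the end of Section 4.2, moments of $S$, $U_l$ and $V_l$ are conditional on the pilot and the design, and (4.2) is assumed.

**Lemma 4.** *Let $\kappa>\kappa_*$. With probability tending to one there are even polynomials $Q_l$ of degree at most $2M$ such that, for all $l\le l_*$,*
$$\sup_{I_l}|\log V_l-\ell-Q_l|\lesssim n^{C\tau}N(1/\Omega_l)^{-1/2}+n^{-\tau M}.$$

*Proof.* Drop the index $l$ and write $B=n^{-\tau}\Omega$. The number of cells is $K\asymp D_0^{-\kappa}(\Omega/\sigma)^{d/\bar s}$. By (2.2), both $N(1/\Omega)$ and $n^2/K$ exceed a fixed positive power of $n$ when $\tau$ is small.

Each cell has probability at most $A/K$. Hence $|\mathcal E|$ has mean of order $n^2/K$ and variance $O(n^2/K+n^3/K^2)$. With probability tending to one, at all $O(\log n)$ levels, $|\mathcal E|\asymp n^2/K$ and every cell holds $O\{(1+n/K)\log n\}$ points.

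*The mean.* Independence of the errors gives
$$EU(\omega)=|L(\sigma+\mathrm i\omega)|^2\Phi(\omega),\qquad \Phi(\omega)=\frac1{|\mathcal E|}\sum_{\mathcal E}e^{-\sigma(\Delta_i+\Delta_j)}\cos\{\omega(\Delta_i-\Delta_j)\}.$$
By (4.2), $\sigma|\Delta_i|\le n^{-\tau}$, and $\Omega|\Delta_i-\Delta_j|\le n^{-\tau}$ on $\mathcal E$. So $\log\Phi$ is even, analytic and bounded on a disc of radius of order $n^\tau\Omega$. On $I$ it equals its Taylor polynomial $Q$ of degree $2M$, up to $O(n^{-\tau M})$.

Within distance $O(B)$ of $I$ we have $|\sigma+\mathrm i\omega|\asymp\Omega$. There Lemma 1 bounds the $M$th derivative of $EU$ by $O(\Omega^{-2\alpha-M})$. Consequently, on $I$,
$$EV\asymp\Omega^{-2\alpha},\qquad\log EV=\ell+Q+O(n^{-\tau M}). \tag{4.3}$$

*The variance.* Let $V_{ij}$ be the summand of $V(\omega)$ for the pair $(i,j)$. Lemma 1 gives $|E(V_{ij}\mid Z_i)|\lesssim e^{-\sigma Z_i}\Omega^{-\alpha}$. Summands with exactly one common index therefore have covariance $O(\sigma^{-\alpha}\Omega^{-2\alpha})$.

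The Fourier transform of $\phi$ decreases rapidly, and $B|\Delta_i-\Delta_j|\le1$. Thus
$$EV_{ij}^2\lesssim E\frac{e^{-2\sigma(Z_1+Z_2)}}{1+B^2(Z_1-Z_2)^2}=\frac1{2B}\int e^{-|x|/B}|L(2\sigma+\mathrm ix)|^2dx\lesssim n^{2\tau}\Omega^{-2\alpha}\Big(\frac\Omega\sigma\Big)^{(2\alpha-1)_+}.$$
By (2.2), $(1+n/K)\sigma^{-\alpha}\lesssim n^{C\tau}$, so the covariances contribute no more than the variances, up to $n^{C\tau}$. We obtain
$$\Omega^{4\alpha}\operatorname{Var}V(\omega)\lesssim n^{C\tau}\frac K{n^2}\,\Omega^{2\alpha}\Big(\frac\Omega\sigma\Big)^{(2\alpha-1)_+}\lesssim\frac{n^{C\tau}}{N(1/\Omega)} .$$

The same bound holds for $BV'(\omega)$, on replacing $\phi$ by $-\phi'$. Apply the inequality $\sup_Ig^2\lesssim\Omega^{-1}\int_Ig^2+\Omega\int_Ig'^2$ to $g=V-EV$. Markov's inequality and a union bound over the levels give
$$\sup_I|V/EV-1|\lesssim n^{C\tau}N(1/\Omega)^{-1/2}=o(1).$$
Together with (4.3), this proves the lemma. $\square$

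### 4.2. Proof of Theorem 1 and Corollary 1

First let $\alpha$ be known. Let $p$ be as in (2.4) if $\kappa\le\kappa_*$, and $p=\sigma$ otherwise. In both cases $p|\Delta_i|\le n^{-\tau}$ and $p^\alpha/n\to0$. The relative variance of $S(zp)$ is $O(p^\alpha/n)$. Expanding $\log\operatorname{av}e^{-zp\Delta_i}$ in $z$ gives

$$\log S(zp)=\log L_0(zp)-zp\operatorname{av}\Delta_i+\sum_{k=2}^Mc_kz^k+O_p\{(p^\alpha/n)^{1/2}+n^{-\tau M}\}, \tag{4.4}$$

where the $c_k$ do not depend on $z$. Take $\tau M>1+\sup_\alpha\beta$, so that the terms $n^{-\tau M}$ are negligible.

**Case 1: $\kappa\le\kappa_*$.** By (2.3), (4.4) and Lemma 1,
$$\hat\vartheta_2-\vartheta_2=n^{C\tau}O_p\{D^{1+b}+D(nD^\alpha)^{-1/2}\}.$$
For $\alpha\le2$ the two terms are $n^{-\beta_2}$ and $n^{-\beta_1}$. For $\alpha>2$ the second is at most the first, which equals $n^{-(\beta_0\wedge\beta_2)}$.

**Case 2: $\kappa>\kappa_*$.** For $l\ge1$, the measure $\Pi_{q,l}-\Pi_{q,l-1}$ annihilates $Q_l$. Also $\int Q_0\,d\Pi_{q,0}=Q_0(0)$, which does not depend on $q$. Lemmas 2 and 4 give
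$$\hat\Lambda_q=2\log L_0(\sigma+q)+Q_0(0)+\sigma n^{C\tau}O_p\Big\{D_*^{1+b}+\max_{D_*\le D\le D_0}DN(D)^{-1/2}\Big\}.$$
Substitute this and (4.4) into (2.5). The terms in $L_0$ cancel, and the weights remove $Q_0(0)$ and the $c_k$. Since $N(D_0)\le nD_0^\alpha$, the stochastic error in (4.4) is covered by the maximum above. So $\hat\vartheta_2-\vartheta_2$ is $n^{C\tau}$ times the order of the expression in braces.

The function $DN(D)^{-1/2}$ is a power of $D$, so its maximum is at an end of the interval. At $D_*$ it equals $D_*^{1+b}=n^{-\beta_2}$. If $\alpha\le2$, its value at $D_0$ is $D_0^{1+\kappa/2}=n^{-\beta_1}$. If $\alpha>2$, it is decreasing because $\nu>2$.

In both cases $\hat\vartheta-\vartheta=O_p(n^{-\beta+C\tau})$, and we take $C\tau<\epsilon/2$.

**Unknown $\alpha$.** The envelope argument of Lemma 3 applies with $D_+$ for every $\alpha\le\alpha_+$, because the enlarged cubes then contain of order $D_+^{-\alpha_+}$ points. The preliminary estimate therefore has error
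$$O_p\{n^\tau D_+^{1/2}+D_+^{b/2}+(nD_+^{\alpha/2})^{-1/2}\}=o_p(1/\log n).$$
With probability tending to one, its rounded value is one of two deterministic grid points $\alpha'$ with $|\alpha'-\alpha|=O(1/\log n)$.

All powers of $n$ used above have exponents that are Lipschitz in $\alpha$. Tuning with $\alpha'$ thus changes each bound by a bounded factor. This remains true when $\alpha$ and $\alpha'$ lie on different sides of $\alpha=2$ or $\kappa=\kappa_*$, since the corresponding equality in (2.2) then holds up to a bounded factor. A union bound over the two grid points proves the claim for $\vartheta$.

Finally,
$$\hat\mu-\mu=(\hat\vartheta-\vartheta)+\frac1n\sum_i(Z_i-\mu).$$
This gives the claim for $\mu$ and the expansion in Corollary 1. By (C3), $\operatorname{Var}Z_1$ is bounded away from zero and $EZ_1^4$ is bounded. By (4.2), $\hat v$ is uniformly consistent. The Berry–Esseen theorem completes the proof. $\square$

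### 4.3. Proof of Theorem 2

Let $f_0(y)=c\alpha y^{\alpha-1}\exp[-y\{1-\zeta(y/2)\}]$, where $c$ is the normalizing constant, and let $F_0$ be its distribution function. We begin by moving its endpoint while keeping the bulk and many moments fixed. The use of a perturbation confined to the tail follows Hall and Welsh (1984).

Let $D$ be a negative power of $n$, and put $\eta=n^{-\tau}D^b$ and $\delta=\eta D$. For $0\le u\le1$ define
$$F_u(y)=F_0(y)+cD^\alpha\chi_u(y/D),\qquad\chi_u(x)=\zeta(x)\{(x+u\eta)_+^\alpha-x_+^\alpha\}+\sum_{j<M}a_j(u)\phi_j(x).$$
Here $\phi_0,\dots,\phi_{M-1}$ are fixed smooth functions supported in $(1/2,1)$ and dual to $1,x,\dots,x^{M-1}$. The $a_j(u)$ are chosen so that $\int x^j\chi_u(x)dx=0$ for $j<M$. Let $f_u=F_u'$ and $g_u(y)=f_u(y-u\delta)$.

**Lemma 5.** *For large $n$, $g_u$ is a density that satisfies (C3), with the same $\alpha$ and $c$ for all $u$. Its mean exceeds that of $f_0$ by $u\delta$, and $f_u=f_0$ on $(D,\infty)$. Moreover:*

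*(i) $g_u\asymp f_0$, and $|(\log g_u)^{(j)}(y)|\lesssim(y\wedge1)^{-j}$ for each $j\ge1$;*

*(ii) $|\partial_u\log g_u(y)|\lesssim\delta(y\wedge1)^{-1}1\{y>D/2\}$;*

*(iii) $\partial_uF_u=\Upsilon_u^{(M)}$, where $\Upsilon_u$ is supported in $[-u\delta,D]$ and $|\Upsilon_u|\lesssim D^{M+1}f_u$.*

*Proof.* We have $|a_j|+|a_j'|\lesssim\eta$. On $[1/4,1]$, the functions $\chi_u$ and $\partial_u\chi_u$ and their $x$-derivatives are $O(\eta)$. Also $g_u=f_0$ on $(0,D/2]$. On $[D/2,1]$, the $j$th derivative of $g_u/f_0-1$ is $O(\eta y^{-j})=o(y^{b-j})$. Beyond $D+\delta$, $g_u$ is a translate of $f_0$. These facts give (C3), (i) and (ii). The statement on the mean follows from $\int\chi_u=0$.

For (iii), note that $|\partial_uF_u|\lesssim\delta f_u$ and $F_u\lesssim Df_u$ on $[-u\delta,D]$. Take the $M$-fold primitive of $\partial_uF_u$. The moment conditions make it vanish beyond $D$. $\square$

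Use the blocks of Section 2.1. Their number is $K_0\asymp D_0^{-\kappa}$. Put
$$m=2n/K_0\asymp D_0^{-\bar\alpha},\qquad H=n^{-\tau}D_0.$$
We will repeatedly use
$$m\int\Big(1\wedge\frac H{y\wedge1}\Big)^2f_0(y)\,dy\lesssim mH^{\bar\alpha}\log n\lesssim n^{-\tau\bar\alpha}\log n. \tag{4.5}$$

**Part 1: the exponents $\beta_1$, $\beta_0$ and $1/2$.** Retain the concentric cube of side $h/2$ in each block, and let $G$ be uniform on the union. Let the errors have density $f_0$. On the retained cubes let $\theta$ equal $0$ or $H$ according to independent fair coins. Smooth bump functions extend $\theta$ so that (C1) holds.

With probability tending to one, all block counts are of order $m$. By (4.5) and Lemma 5(i), the two possible laws of the responses in a block are then at Hellinger distance $o(1)$. Write both as mixtures with a common component of weight $1-o(1)$, and reveal which component was used in each block.

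With probability tending to one, at least $K_0/2$ blocks use the common component. Their coins remain independent and fair given the data, and each changes $\vartheta$ by an amount of order $H/K_0$. By the Berry–Esseen theorem, every interval of length $o(HK_0^{-1/2})$ has posterior probability $o(1)$. Since $HK_0^{-1/2}\asymp n^{-\beta_1-\tau}$, this gives the bound with $\beta_1$ for $\vartheta$.

If $\alpha\le2$, then $\beta_0\ge\beta_1\ge1/2$, so $\beta_0$ needs no argument. If $\alpha>2$, take $D=n^{-1/(\alpha+2b)}$, the constant frontier $u\delta$, and errors with density $g_u$. Then $-X_i$ has density $f_u$. The Fisher information of the sample for $u$ is $O(n\delta^2D^{\alpha-2})=O(n^{-2\tau})$. So $u=0$ and $u=1$ are asymptotically indistinguishable, while both targets differ by $\delta=n^{-\beta_0-\tau}$.

The exponent $1/2$ for $\mu$ follows from a regular one-parameter perturbation of $f_0$ on $(2,3)$ that changes the mean. It remains to treat $\beta_2$.

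**Part 2: the exponent $\beta_2$.** Set
$$D'=n^{-2\tau}D_*,\qquad D=n^{-\tau}D',\qquad\rho=D'/H\le n^{-\tau}.$$

*Step 1. The priors.* On each retained cube, independently, let
$$\theta=u\delta-a-\xi,\qquad\xi=\sum_l\gamma_l\psi_l .$$
Here $a$ has density $\varpi(a)=e^{-|a|/H}/(2H)$, and the $\gamma_l$ are independent standard normal variables. The functions $\psi_l$ are chosen as follows.

- If $s\le1$, divide the retained cube into $\lceil\rho^{-1/s}\rceil^d$ congruent cubes. Keep in each the concentric cube of half the side, called a cell. The $\psi_l$ are $D'$ times the indicators of the cells, and $G$ is now uniform on the union of all cells.
- If $s>1$, keep $G$ as in Part 1. Use coordinates in which the retained cube has a corner at the origin and Euclidean diameter one. The $\psi_l$ are $H$ times the monomials of degree at most $M$.

Both designs satisfy (C2). With probability tending to one, all $|a|/H$ and $|\gamma_l|$ are at most $\log^2n$. Bump functions then extend $\theta$ with Hölder norm $o(1)$.

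Let the errors have density $g_u$, and let the sample size be Poisson with mean $2n$. This experiment contains a sample of size $n$ with probability tending to one. Its blocks are independent, with $m$ points on average. Let $\mathcal I_u$ be the Fisher information for $u$ in one block, with $a$ and $\xi$ integrated out. We will prove
$$K_0\operatorname*{ess\,sup}_u\mathcal I_u\to0. \tag{4.6}$$

*Step 2. An enlarged experiment.* In one block write $X_i=-a-\xi(T_i)-Y_i$, where $Y_i=Z_i-u\delta$ has density $f_u$. Let
$$\mathfrak m(y)=D'\zeta\{y/(2D')\}+y\,[1-\zeta\{y/(2D')\}].$$
Attach to each point a mark $W_i=\mathfrak m(Y_i)\tilde U_i$. The $\tilde U_i$ are independent, with density proportional to $\exp[-1/\{(x-1)(2-x)\}]$ on $(1,2)$.

Let $k(w\mid y)$ be the density of the mark. It is constant in $y$ for $y\le D'$. For $1\le j\le M+1$,
$$|\partial_y^j\log k(W_i\mid Y_i)|\lesssim Y_i^{-j}\,1\{Y_i>D'\}\,\Xi_i, \tag{4.7}$$
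where $\Xi_i\ge1$ is a function of $\tilde U_i$ with all moments finite.

Call a point *shallow* if $W_i\le2D'$, and *near* if $W_i\le H$. A shallow point has $Z_i\le3D'$, and a near point has $Z_i\le2H$. A point that is not shallow has $Y_i>D'$ and $W_i\le2Y_i$. Its likelihood factor $f_u(y)k(W_i\mid y)$ is smooth in $y$ on the whole line and does not depend on $u$.

Let $\mathcal S$ be the score for $u$ when all $(T_i,X_i,W_i)$ are observed. In the integral defining their density, change variables from $a$ to $a'=a-u\delta$. Then $Z_i=-X_i-a'-\xi(T_i)$ is free of $u$, and the integrand is absolutely continuous in $u$. Hence $\mathcal S$ is a conditional expectation of
$$\delta(\log\varpi)'(a)+\sum_i\partial_u\log\{g_u(Z_i)k(W_i\mid Z_i-u\delta)\}.$$
The first term is at most $\eta$ in absolute value. The sum is a centered Poisson sum, whose $j$th cumulant is $m$ times the $j$th moment of a summand. By Lemma 5(ii), (4.7) and (4.5), this is $O(\eta^j)$. Therefore
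$$E|\mathcal S|^j\lesssim\eta^j\quad\text{for every fixed }j. \tag{4.8}$$

*Step 3. The score is negligible on good configurations.* For $s\le1$, call the configuration of positions and marks *good* if no two shallow points share a cell. For $s>1$, call it good in either of two cases:

- there is at most one shallow point;
- there are at most $M$ near points, and $\prod_{j\ne i,\ j\text{ near}}|T_i-T_j|\ge\rho$ for every shallow $i$.

On a good configuration, each shallow $i$ admits a function $\varphi=\sum_lv_l\psi_l$ with $\sum_l|v_l|\lesssim1$ and
$$\varphi(T_i)=D',\qquad\varphi(T_j)=0\ \text{ at the other shallow points},\qquad|\varphi(T_j)|\le W_j\ \text{ for all }j. \tag{4.9}$$
For $s\le1$, take the $\psi_l$ of the cell of $T_i$. For $s>1$, take $\varphi\equiv D'$ if $i$ is the only shallow point. Otherwise take
$$\varphi(t)=D'\prod_{j\ne i,\ j\text{ near}}\frac{\langle t-T_j,T_i-T_j\rangle}{|T_i-T_j|^2}.$$
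This polynomial is bounded by $D'/\rho=H$, which gives (4.9) and the bound on $v$.

Only the shallow factors of the likelihood depend on $u$. Its derivative is a sum over shallow $i$ of terms in which $f_u(Y_i)$ is replaced by $\Upsilon_u^{(M+1)}(Y_i)$. The mark factor of point $i$ is constant on the support of $\Upsilon_u$.

In the $i$th term, integrate by parts $M+1$ times in $\gamma$ along the direction $v$. Along this direction $Y_i$ moves at speed $D'$, and the other shallow points do not move. All derivatives therefore fall on $\Psi$, the product of the normal density of $\gamma$ and the factors of the points that are not shallow. Lemma 5(iii) gives, on good configurations,
$$|\mathcal S|\lesssim\Big(\frac D{D'}\Big)^{M+1}E\Big(\sum_{i\text{ shallow}}\Big|\frac{\partial_v^{M+1}\Psi}{\Psi}\Big|\ \Big|\ T,X,W\Big), \tag{4.10}$$
where $v$ depends on $i$. When $\alpha\le1$, the derivative $\Upsilon_u^{(M+1)}$ is a distribution. To justify the calculation, telescope the difference of the likelihoods at $u'$ and $u$ over the shallow points, and integrate by parts in each term. Then divide by $u'-u$ and let $u'\to u$, using the $L^1$ continuity of $f_u$ and $\Upsilon_u$ in $u$.

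The ratio in (4.10) is a polynomial in $\partial_v^r\log\Psi$, $1\le r\le M+1$. The normal density contributes $O(1+\max_l|\gamma_l|)$ to each of these. By (4.9), $|\varphi(T_j)|\lesssim Y_j\wedge H$ at points that are not shallow. By Lemma 5(i) and (4.7), their contributions with $r\ge2$, or with $Y_j\le H$, are bounded by a multiple of
$$\sum_{j:Y_j>D'}\Big(1\wedge\frac H{Y_j\wedge1}\Big)^2\Xi_j .$$
This sum has bounded moments of all orders by (4.5).

The remaining contribution, with $r=1$ and $Y_j>H$, is bounded by a multiple of
$$\max_l\Big|\sum_{j:Y_j>H}\psi_l(T_j)\,\partial_y\log\{f_0(y)k(W_j\mid y)\}\big|_{y=Y_j}\Big|.$$
Each Poisson sum here has mean $O\{mHf_0(H)\}=O(1)$, and its higher cumulants are bounded by (4.5). There are only polynomially many indices $l$. So the maximum is $O(n^x)$ in every $L^j$, for every $x>0$.

The number of shallow points also has bounded moments. Since $D/D'=n^{-\tau}$, we conclude that
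$$\|\mathcal S1_{\rm good}\|_2\lesssim n^{-\tau M}. \tag{4.11}$$

*Step 4. The remaining configurations.* Define an event $\mathcal B$ in terms of the positions and errors only.

- For $s\le1$, two points with $Z\le3D'$ share a cell.
- For $s>1$, at least two points have $Z\le3D'$, and one of them, $i$, satisfies $\prod_{j\ne i,\ Z_j\le2H}|T_i-T_j|<\rho$.

A configuration that is not good lies in $\mathcal B$ or has more than $M$ near points. The latter event has probability $O(n^{-\tau\bar\alpha M})$. Truncate $\mathcal S$ at $\eta n^{\tau/4}$ by means of (4.8), and use (4.11). For large $M$, it follows that $|\mathcal S|$ is at most $\eta n^{\tau/4}1_{\mathcal B}$ plus a variable of $L^2$ norm $O(1/n)$.

The score of the actual data is $E(\mathcal S\mid T,X)$. Thus
$$\mathcal I_u\lesssim\eta^2n^{\tau/2}E\{P(\mathcal B\mid T,X)^2\}+n^{-2}. \tag{4.12}$$

Consider any Poisson process with uniform positions and independent errors. Suppose that it has on average $x$ errors in $[0,3D']$ and $O(1)$ errors in $[0,2H]$. Then
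$$P(\mathcal B)\lesssim n^\tau x^2\rho^{d/\bar s}. \tag{4.13}$$
For $s\le1$, this follows by counting pairs. For $s>1$, fix $d'<d$ with $\rho^{d'-d}\le n^\tau$, and use
$$1_{\mathcal B}\le\rho^{d'}\sum_{i\ne i':\,Z_i,Z_{i'}\le3D'}\ \prod_{j\ne i:\,Z_j\le2H}|T_i-T_j|^{-d'}.$$
Since $\sup_tE|t-T_1|^{-d'}<\infty$, the Mecke formula bounds the mean of the sum by $O(x^2)$.

*Step 5. The effect of the unknown level $a$.* We claim that
$$E\{P(\mathcal B\mid T,X)^2\}\lesssim n^\tau(mH^\alpha)^2\rho^\nu. \tag{4.14}$$
For $\alpha\le1/2$, bound the left side by $P(\mathcal B)$ and apply (4.13) with $x\asymp mH^\alpha\rho^\alpha$.

Let $\alpha>1/2$. Revealing $\xi$ can only increase the left side. We then observe the Poisson process of the points $(T_i,a+Z_i)$, whose second coordinates have intensity $\lambda_a(y)=mg_u(y-a)$. Let $p_a$ be its likelihood. Let $\mathcal B_a$ be the set of configurations for which $\mathcal B$ occurs when the level is $a$. We must bound
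$$\int\frac{\{\int1_{\mathcal B_a}p_a\varpi(a)da\}^2}{\int p_a\varpi(a)da},$$
where the outer integral is over configurations.

Cut the $a$-axis into intervals of length $H$. Match each interval in the numerator with the interval two places to its left in the denominator. The density $\varpi$ changes by a bounded factor between them. Apply the inequality $(\sum x_j)^2/\sum y_j\le\sum x_j^2/y_j$, and then Jensen's inequality to the reciprocal of each denominator. By translation invariance, the expression is at most a constant times
$$\sup_{-2H\le a_*\le-H}\ \frac1{H^2}\int_0^H\!\!\int_0^H\Big(\int1_{\mathcal B_a\cap\mathcal B_{a'}}\frac{p_ap_{a'}}{p_{a_*}}\Big)da\,da'. \tag{4.15}$$

The ratio $p_ap_{a'}/p_{a_*}$ is the likelihood of a Poisson process with intensity $\lambda_a\lambda_{a'}/\lambda_{a_*}$, multiplied by
$$\exp\int\frac{(\lambda_a-\lambda_{a_*})(\lambda_{a'}-\lambda_{a_*})}{\lambda_{a_*}} .$$
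This factor is bounded. Indeed, the integral over $y\le6H$ is $O(mH^\alpha)$ because $2\alpha-2>-1$. The rest is controlled by Lemma 5(i) and (4.5).

The new process has no points below $a\vee a'$. So $\mathcal B_a\cap\mathcal B_{a'}$ has probability zero unless $|a-a'|\le3D'$. This restriction contributes a factor $O(\rho)$ to (4.15). Under it, the mean number of points in $[a,a+3D']$ is
$$O(mD'^{\,2\alpha-1}H^{1-\alpha})=O(mH^\alpha\rho^{2\alpha-1}),$$
and the mean number in $[a,a+2H]$ is $O(mH^\alpha)$. By (4.13), the quantity (4.15) is therefore $O\{n^\tau(mH^\alpha)^2\rho^{4\alpha-1+d/\bar s}\}$. This proves (4.14).

*Step 6. Conclusion.* Combine (4.12), (4.14) and (2.2). Since $\eta^2\le n^{-2\tau}D_*^{2b}$ and $\rho\le D_*/D_0$,
$$K_0\mathcal I_u\lesssim n^{-\tau/2}D_*^{2b}N(D_*)+n^{-1}\to0.$$
This is (4.6). In one block, the Hellinger distance between $u=0$ and $u=1$ is at most $\int_0^1\mathcal I_u^{1/2}du$. Squared Hellinger distances are subadditive over independent blocks. Hence the total variation distance between the two laws of the whole sample tends to zero.

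The two values of $\mu$ differ by $\delta=n^{-\beta_2-(4+3b)\tau}$. An estimator accurate to within $\delta/3$ would give a test between the two laws. This proves the bound with $\beta_2$ for $\mu$.

For $\vartheta$, Part 1 suffices unless $\beta_2<\beta_1$. In that case take $\tau$ so small that $\delta\ge n^{-\beta_1}$. The centered priors are independent between blocks, so
$$E(\vartheta-u\delta)^2\lesssim H^2/K_0=o(\delta^2).$$
The same testing argument applies. Under both priors the model belongs to $\mathcal P_J(\alpha)$ with probability tending to one. Taking $\tau$ small in terms of $\epsilon$ completes the proof. $\square$
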